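# Bandit Convex Optimization on Trees: The Limits of $\sqrt T$ Regret in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubeck, Dekel, Koren and Peres proved that adversarial bandit convex optimization on an interval has regret $\widetilde O(\sqrt T)$. We determine how far this guarantee extends to one-dimensional domains that branch. For every compact metric tree we prove a lower bound on the minimax regret in terms of a combinatorial guessing game. The bound is tight up to a factor $O(\log^3T)$ that does not depend on the tree. For example, the rate is $K^{1/3}\sqrt T$ on a comb with $K$ teeth and $\sqrt{kh^3T}$ on a complete $k$-ary tree of height $h$. Every exponent of $T$ strictly between $1/2$ and $1$ occurs on some fixed tree. The lower bound uses only noisy distances to a hidden point. The upper bound uses minimax duality and a variant of Thompson Sampling, whose analysis prices information differently in different parts of the tree.

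## 1 Introduction

Bandit convex optimization is a game of $T$ rounds on a domain $\mathcal K$. An adversary fixes convex functions $f_1,\dots,f_T:\mathcal K\to[0,1]$ in advance. In round $t$ a randomized player selects $X_t\in\mathcal K$ and learns only the number $f_t(X_t)$. Her regret is
$$\mathbb E\sum_{t=1}^T f_t(X_t)-\inf_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$
The *minimax regret* $R_T(\mathcal K)$ is the best bound on this quantity that she can guarantee against all loss sequences.

Bubeck et al. (2015) proved that $R_T([0,1])=O(\sqrt T\log T)$. Later work extended the $\widetilde O(\sqrt T)$ rate to convex bodies in $\mathbb R^n$ (Bubeck and Eldan, 2016; Bubeck et al., 2017). Recent bounds in that setting include $\widetilde O(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026) and $\widetilde\Omega(n^{4/3}\sqrt T)$ (Rajaraman and Han, 2026).

We ask how much of the original theorem is due to dimension one. Its main ingredient, the local-to-global lemma, concerns only the segment between two points. The lemma therefore holds unchanged on any tree, where convexity is a classical notion (Dearing et al., 1976). On the interval it leads to regret that is logarithmic in the number of discretization points. On a star this is impossible, because the legs behave like unrelated arms. Our aim is to find the rate for everything in between.

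A *tree* is a compact metric space $(\mathcal K,d)$ in which any two points $x,y$ are joined by a unique arc $[x,y]$, and this arc is isometric to an interval. A finite tree with edge lengths is the main example. We normalize the diameter to $1$. A Borel function is *convex* if it is convex along every segment. In Section 2 we define a quantity $\Psi_T(\mathcal K)$ through a deterministic guessing game, and we prove the following.

**Theorem 1 (main result).** *There is a universal constant $C$ such that, for every tree $\mathcal K$ and every $T\ge2$,*
$$\frac{\Psi_T(\mathcal K)}{C\sqrt{\log T}}\ \le\ R_T(\mathcal K)\ \le\ C\,\Psi_T(\mathcal K)\log^{5/2}T .$$
*The lower bound already holds for losses $s\,d(x,y)+Z_t$, where $s$ and $y$ are fixed and the $Z_t$ are i.i.d.*

Thus, on every tree, a single noisy distance function is essentially as hard as an arbitrary sequence of bounded convex functions. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$ only.

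**Corollary 2.** *The following rates hold.*

1. *A star with $K\ge2$ equal legs has $R_T=\widetilde\Theta(\min\{T,\sqrt{KT}\})$.*
2. *A comb with $K\ge2$ equally spaced teeth, each as long as its spine, has $R_T=\widetilde\Theta(\min\{T,K^{1/3}\sqrt T\})$.*
3. *The complete $k$-ary tree with equal edges, $k\ge2$ and height $h\ge16$ has $R_T=\widetilde\Theta(\min\{T,\sqrt{kh^3T}\})$.*
4. *For each $\beta\in(1/2,1)$, some tree of Hausdorff dimension one has $R_T=\widetilde\Theta(T^\beta)$. Some tree of infinite Hausdorff dimension has $R_T=\widetilde\Theta(\sqrt T)$.*

The lower bound for the star is essentially that of Auer et al. (2002). We know of no earlier characterization for general trees. Bounds for Lipschitz bandits (Kleinberg et al., 2019) are polynomial in covering numbers, which are exponential in $h$ in the third example. Noisy search in trees is well understood when a query reports a direction (Emamjomeh-Zadeh et al., 2016), whereas here directions must be inferred from values. Hamilton and Moitra (2021) use noisy oracles and volume growth to prove optimization lower bounds in the hyperbolic plane.

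The closest general result is that of Foster et al. (2022), who bound adversarial regret from both sides by a decision-estimation coefficient. Their upper bound, like that of Bubeck et al. (2015), pays for the logarithm of the number of actions. On a tree that logarithm can be a power of $T$, and Theorem 1 has no such gap.

To prove the lower bound, we convert a player with small regret into a guesser who makes few mistakes. For the upper bound we follow Bubeck et al. (2015) in passing to a Bayesian problem and comparing regret with information, as in Russo and Van Roy (2016). We cannot simply multiply the worst information ratio by the total entropy, since the two may come from different parts of the tree. Instead, the mistakes of an optimal guesser tell us which events deserve a large weight in the information count. Event-by-event entropy bounds appear in Bubeck and Sellke (2020), and weighted, truncated entropies on trees appear in Bubeck et al. (2018).

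Section 2 defines the guessing game and derives Corollary 2. Section 3 proves the lower bound, and Section 4 shows that it is tight. Section 5 lists open problems. Two standard information estimates are proved in the appendices.

## 2 From Trees to Guessing Games

A *guessing game* consists of a point $c\in\mathcal K$, a radius $r>0$, a finite nonempty set $S$ of *targets* at distance $r$ from $c$, and a step $\ell\in(0,r/16]$. The *checkpoints* of a target $y$ are the points of $[c,y]$ whose distance from $c$ is one of $0,\ell,2\ell,\dots$ and is smaller than $r/2$.

The guesser attaches to each checkpoint $v$ a finite list $\Pi_v\subseteq\mathcal K\setminus\{v\}$ of guesses, subject to the budget
$$\sum_{z\in\Pi_v}\Big(\frac{2\ell}{d(v,z)}\Big)^2\le1. \tag{1}$$
We call the summand the *price* of $z$. A target $y$ is *caught* at its checkpoint $v$ if $\Pi_v$ meets $[v,y]$, and is *missed* there otherwise. The *mistake bound* $M$ of the game is the least integer for which some choice of lists misses every target at most $M$ times. Define
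$$\Psi_T(\mathcal K)=\max\Big\{\sqrt T,\ \sup_{(c,r,S,\ell)}\min\Big\{rT,\ \frac r\ell\sqrt{MT}\Big\}\Big\}. \tag{2}$$

To interpret the prices, suppose that the mean loss is $s\,d(x,y)$ plus a constant, and that the player knows $v\in[c,y]$. Confirming a guess $z$ takes about $(s\,d(v,z))^{-2}$ observations, so distant guesses are cheap. A miss marks a place where roughly $(s\ell)^{-2}$ observations do not suffice to make progress. The definition combines mistake bounds (Littlestone, 1988) with weighted cutsets of the kind used for random walks on trees (Lyons, 1990; Collevecchio et al., 2020).

Two consequences of (1) will be used often. Every guess is at distance at least $2\ell$ from its checkpoint. Also, at most $(r/2\ell)^2$ guesses in a list catch any target.

### 2.1 Examples

Call a point a *fork* if it is at distance less than $3r/4$ from $c$ and the segments from $c$ to two targets separate there. Two simple choices of lists give upper bounds on $M$.

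**(a)** Let $u\le r/4$. Suppose that, from each checkpoint, the segments to the targets beyond it pass through at most $n$ points at distance $u$. Listing these points shows that $M=0$ whenever $\ell\le u/(2\sqrt n)$.

**(b)** List a single point at distance $2\ell$, in the direction of some target. Each miss is then followed by a fork at distance less than $2\ell$. Hence $M$ is at most twice the largest number of forks on a segment $[c,y]$.

*Proof of Corollary 2.* By Theorem 1 it suffices to estimate $\Psi_T$.

*Stars.* Let $N(r)$ be the number of legs of length at least $r$. Rule (b) gives $M\le4$. Rule (a) applies with $u=r/4$ and $n=N(r/4)+1$. Therefore $(r/\ell)\sqrt M=O(\sqrt{N(r/4)})$ in every game.

Conversely, suppose $N(r)\ge256$. Put $c$ at the hub, place a target on each of these legs, and let $\ell=r/\sqrt{N(r)}$. The list at $c$ catches at most $N(r)/4$ targets, so $M\ge1$. Smaller values of $N(r)$ are covered by the term $\sqrt T$ in (2). Thus
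$$\Psi_T\asymp\sup_r\min\{rT,\sqrt{N(r)T}\}.$$
This proves part 1. Legs of lengths $\frac12\lceil i/2\rceil^{-1/a}$, $i\ge1$, give $N(r)\asymp r^{-a}$ for $r\le1/2$, and hence $\Psi_T\asymp T^{(a+1)/(a+2)}$. Varying $a>0$ proves the first half of part 4.

*Combs.* The spine and the teeth have length $1/3$, with a tooth at each end of the spine. In rule (b), prefer the continuation along the spine whenever it leads to a target. A target departs from the preferred continuation only at $c$, on entering the spine, or on leaving it. So $M\le6$.

Next consider the points at distance $4\ell$ from a checkpoint on the way to targets. At most two lie on the spine or head toward it, and we list those. At most $24K\ell+2$ head outward along teeth, and we list their unique targets. The total price is at most
$$\tfrac12+(24K\ell+2)\,16\ell^2/r^2\ \le\ \tfrac58+384K(\ell/r)^3 .$$
Hence $M=0$ once $(r/\ell)^3\ge1024K$, which gives the upper bound.

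For the lower bound we may assume $K\ge16^3$. Let $c$ be an end of the spine, $r=1/3$ and $\ell=rK^{-1/3}$. Place a target on each tooth attached within distance $\ell$ of $c$. There are at least $K^{2/3}/2$ targets. Each guess at $c$ catches at most one of them, and at most $K^{2/3}/4$ guesses catch any. So $M\ge1$.

*Complete trees.* The edges have length $\delta=1/(2h)$. Rule (b) gives $M\le4h$, and rule (a) applies with $u=r\delta/4$ and $n=k+1$. Hence $(r/\ell)^2M=O(kh^3)$.

Conversely, let $c$ be the root, $S$ the set of leaves, and $\ell=\delta/\lfloor\sqrt k\rfloor$. Draw a target uniformly and condition on its passing through a given vertex that is a checkpoint. A guess at distance in $((j-1)\delta,j\delta]$ from that vertex catches the target with probability at most $k^{-j}$. Its price is at least $4/(kj^2)$. Since $j^2k^{1-j}\le9/4$, the whole list succeeds with probability at most $9/16$. At least $h/2$ checkpoints of the target are vertices, so $M\ge7h/32$. Finally, $r/\ell\ge h\sqrt k/2$.

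*Infinite dimension.* Take the completion of the infinite binary tree whose edges in generation $j$ have length proportional to $e^{-\sqrt j}$. The uniform measure on its ends gives mass $O(2^{-j})$ to sets of diameter at most that length. The Hausdorff dimension is therefore infinite.

The subtree below a vertex of generation $j$ has height $\asymp\sqrt{j+1}\,e^{-\sqrt j}$. If the vertex is a fork, this height is at least $r/4$. In that case $j=O(\log^2(2/r))$, and the incident edges have length $\Omega(r/\log(2/r))$. Rule (b) gives $M=O(\log^2(2/r))$. Rule (a) applies with $n=3$ and $u$ a small multiple of $r/\log(2/r)$. Only radii $r\ge T^{-1/2}$ matter in (2), so $\Psi_T=O(\sqrt T\log^2T)$. ∎

## 3 Exploiting Branching: The Lower Bound

Let $Z_1,\dots,Z_T$ be independent with density $\varphi(u)=4\sin^2(2\pi u)$ on $[0,1/2]$. For $y\in\mathcal K$ and $0<s\le1/4$, the losses
$$F_t(x)=s\,d(x,y)+Z_t \tag{3}$$
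are convex and take values in $[0,1]$. The following estimate, proved in Appendix A, says that small shifts of this noise are hard to detect.

**Lemma 3.** *Let $P$ and $P'$ be the laws of a player's transcript when playing $x$ returns $m(x)+Z_t$ and $m'(x)+Z_t$, respectively. The transcript may end at any stopping time, including one between an action and its feedback. Let $A=\sum_t(m(X_t)-m'(X_t))^2$, summed over the rounds whose feedback is included. Then*
$$\mathrm{TV}(P,P')\le\tfrac1{20}+10^5\,\mathbb E_{P'}[A].$$

**Theorem 4.** *Suppose that a player has expected regret at most $R$ against (3) for all $y$ and $s$. Then $R=\Omega(\sqrt T)$, and for every guessing game,*
$$R=\Omega\bigg(\min\bigg\{rT,\ \frac r\ell\sqrt{\frac{MT}{\log(r/\ell)}}\bigg\}\bigg).$$

This implies the lower bound of Theorem 1. If $r/\ell\le T$, the logarithm is at most $\log T$. If $r/\ell>T$ and $M\ge1$, the minimum equals $rT$.

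*Proof.* First let $y,y'$ be the ends of a diameter and $s=10^{-3}/\sqrt T$. By Lemma 3, the two transcripts have total variation distance less than $1/2$. Since $d(x,y)+d(x,y')\ge1$ for every $x$, the two regrets sum to at least $sT/2$. So $R=\Omega(\sqrt T)$.

Now fix a game with $M\ge1$ and put
$$s=\frac{128R}{rT},\qquad n=\min\bigg\{\Big\lceil\frac T2\Big\rceil,\ \Big\lceil\frac{10^{-8}}{s^2\ell^2\log(r/\ell)}\Big\rceil\bigg\}.$$
If $s>1/4$, then $R>rT/512$ and we are done. Otherwise, write $\mathbb E_y$ for expectation under (3). For every target $y$,
$$\mathbb E_y\sum_t d(X_t,y)\le\frac Rs=\frac{rT}{128}. \tag{4}$$

In this section, let $\mathcal K_v=\{x:v\in[c,x]\}$. For a checkpoint $v$ of $y$, let $\omega_v(x,y)$ be the length of $[v,x]\cap[v,y]$. Let $N_{v,y}$ count the rounds in which $X_t\in\mathcal K_v$ and $\omega_v(X_t,y)<4\ell$. These are the plays that leave the correct path shortly after $v$. We say that $y$ is *slow* at $v$ if $\mathbb E_yN_{v,y}\ge n/2$.

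**Step 1: a target is slow at few checkpoints.** Fix $y$. A round is counted by at most four of the variables $N_{v,y}$, and a counted round has $d(X_t,y)\ge r/2-4\ell\ge r/4$. By (4), $\sum_v\mathbb E_yN_{v,y}\le T/8$. Hence $y$ is slow at no more than $T/(4n)$ checkpoints.

**Step 2: targets that no list catches support a well-spread measure.** Fix a checkpoint $v$, and let $S'$ be the set of targets in $\mathcal K_v$ that are not slow at $v$. We will show that one list catches all of $S'$. Suppose that none does.

In the finite tree spanned by $v$ and $S'$, give each edge a capacity equal to the price of its endpoint farther from $v$. Every cut separating $v$ from $S'$ has capacity greater than $1$. The max-flow min-cut theorem then gives a probability measure $\nu$ on $S'$ such that
$$\nu(\mathcal K_z)\le\big(2\ell/d(v,z)\big)^2\qquad\text{for all }z\in\mathcal K_v\setminus\{v\}.$$
Consequently, for every fixed $x$ and for $y\sim\nu$,
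$$\mathbb P\big(\omega_v(x,y)\ge4\ell\big)\le\tfrac14,\qquad
\mathbb E\,\omega_v(x,y)^2\le\int_0^r2u\min\Big\{1,\frac{4\ell^2}{u^2}\Big\}du\le8\ell^2\log\frac r\ell. \tag{5}$$

**Step 3: such a measure slows the player down.** Stop the transcript when the player chooses her $n$th point in $\mathcal K_v$, before its feedback, or at the end of the game if this never happens. Let $P_y$ be its law under (3). Let $Q$ be its law under the losses
$$s\big(d(x,v)+r-d(c,v)\big)+Z_t,$$
which do not depend on $y$. For $y\in S'$, the two loss functions differ at $x$ by $2s\,\omega_v(x,y)$. This difference vanishes outside $\mathcal K_v$. Lemma 3 and (5) therefore give
$$\mathbb E_{y\sim\nu}\mathrm{TV}(P_y,Q)\le\tfrac1{20}+10^5\cdot32\,(n-1)s^2\ell^2\log(r/\ell)\le\tfrac1{10}.$$

Let $J\le n$ be the number of plays in $\mathcal K_v$ in the stopped transcript. Let $J_y$ be the number of these with $\omega_v(X_t,y)\ge4\ell$. Under $Q$ the plays are independent of $y$, so (5) bounds the mean of $J_y$ by $n/4$. Changing the measure gives
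$$\mathbb E_{y\sim\nu}\mathbb E_yJ_y\le n/4+n/10.$$

Points outside $\mathcal K_v$ are at distance more than $r/2$ from $y$. By (4) and Markov's inequality, with probability at least $31/32$ at least half of all plays lie in $\mathcal K_v$. Thus $\mathbb E_yJ\ge31n/32$. Since $N_{v,y}\ge J-J_y$,
$$\mathbb E_{y\sim\nu}\mathbb E_yN_{v,y}\ge\big(\tfrac{31}{32}-\tfrac14-\tfrac1{10}\big)n>\tfrac n2 .$$
This contradicts the definition of $S'$.

**Step 4: conclusion.** We have found lists that miss a target only where it is slow. By Step 1, $Mn\le T/4$. In particular $n<\lceil T/2\rceil$, and so
$$\frac{10^{-8}M}{s^2\ell^2\log(r/\ell)}\le\frac T4 .$$
Substituting $s=128R/(rT)$ completes the proof. ∎

## 4 Algorithm for Bayesian Convex Bandits on a Tree

Root $\mathcal K$ at the midpoint $o$ of a diameter. The *depth* of $x$ is $|x|=d(o,x)\le1/2$. We write $v\preceq x$, and call $v$ an ancestor of $x$, if $v\in[o,x]$. From now on $\mathcal K_v=\{x:v\preceq x\}$. The deepest common ancestor of $x$ and $y$ is $x\wedge y$. A *dyadic* number is an integer power of $2$.

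**Discretization.** Write $\Psi=\Psi_T(\mathcal K)$ and $\Gamma=\Psi^2/T$. Since the regret is at most $T$, we may assume $\Psi\le T/4$. Choose dyadic numbers $\epsilon,\eta$ with
$$\frac\Psi T<\epsilon\le\frac{2\Psi}T,\qquad\frac1{16\sqrt T}<\eta\le\frac1{8\sqrt T}.$$
Then $1\le\Gamma\le T$, $\epsilon\le1/2$ and $\eta\le\epsilon/(8\sqrt\Gamma)$. Let $L=O(\log T)$ be the number of dyadic numbers in $[\eta,1]$. By (2),
$$M\le\Gamma\,(\ell/r)^2\qquad\text{in every game with }r\ge\epsilon. \tag{6}$$

Let $\mathcal X$ be the set of points whose depth is a multiple of $\eta$ and which have a descendant at distance $\epsilon$. The next lemma, like the others in this section, is proved in Section 4.1.

**Lemma 5.** *(i) If $f:\mathcal K\to[0,1]$ is convex and $v\preceq x$, then $f(v)\le f(x)+2d(v,x)$. (ii) The set $\mathcal X$ is finite, and $\log|\mathcal X|=O(\sqrt\Gamma L^2)$.*

Every point has an ancestor in $\mathcal X$ within distance $2\epsilon$. Competing only with $\mathcal X$ therefore costs at most $4\epsilon T\le8\Psi$.

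**Scales.** For dyadic $\ell$, let $x^\ell$ be the ancestor of $x$ at depth $\ell\lfloor|x|/\ell\rfloor$. For $b\preceq x$, let $\mathrm{sc}(b,x)$ be the largest dyadic $\ell$ with $d(b^\ell,x)\ge2\ell$, and put $\mathrm{sc}(x,x)=0$. Since $(b^\ell)^{\ell'}=b^{\ell'}$ for $\ell'\ge\ell$, we have the following two facts.

**(S1)** If $\ell>\mathrm{sc}(b,x)$, then $d(b^\ell,x)<2\ell$. If $\ell=\mathrm{sc}(b,x)$, then $2\ell\le d(b^\ell,x)<4\ell$. In each case, $x$ and $\ell$ leave at most two possibilities for $b^\ell$.

**(S2)** For dyadic $\ell\le\rho$, we have $\mathrm{sc}(b,x)=\rho$ if and only if $\mathrm{sc}(b^\ell,x)=\rho$.

**Lists.** Take dyadic $\rho\ge\epsilon$ and $\ell\in[\eta,\rho/8]$, and a point $c\in\mathcal X$ whose depth is a multiple of $\rho$. Consider the game with radius $2\rho$ and step $\ell$ whose targets are the descendants of $c$ in $\mathcal X$ at that distance, if there are any. Fix optimal lists for it. Remove guesses that catch no target, and guesses that descend from another guess in the same list.

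A checkpoint $v$ determines $c=v^\rho$, so we may denote its list by $\Pi(\rho,\ell,v)$. We say that this list catches $y\in\mathcal X$ if it contains an ancestor of $y$. By (6), no target is missed when $\ell=\eta$.

The player will use the finite set $\mathcal A$ consisting of $\mathcal X$ and all these guesses. Any ancestor of a point of $\mathcal A$ whose depth is a multiple of $\eta$ belongs to $\mathcal X$.

**The Bayesian problem.** Let the player replace each observed loss by a random bit with that mean, and use only these bits. She then has finitely many deterministic strategies. When one side of a zero-sum game has finitely many strategies and the payoffs are bounded, the minimax theorem holds with finitely supported mixtures on the other side. It thus suffices to bound her expected regret under a known, finitely supported prior on sequences $F_1,\dots,F_T$ of convex losses.

Let $Y$ minimize $\sum_tF_t$ over $\mathcal X$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$. For $G\subseteq\mathcal X$, put
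$$\alpha(G)=\mathbb P_t(Y\in G),\qquad f=\mathbb E_t[F_t],\qquad f_G=\mathbb E_t[F_t\mid Y\in G],\qquad g_G=f-f_G .$$
We suppress the index $t$ on these quantities and ignore sets with $\alpha(G)=0$. For $G=\{y\}$ we write $f_y$ and $g_y$. The functions $f$ and $f_G$ are convex.

The algorithm draws a candidate from the posterior and then plays between that candidate and the greedy point. In this respect it resembles the one-dimensional kernel of Bubeck et al. (2017). The lists determine where to play.

> **Algorithm (round $t$).**
>
> Find a minimizer $x^\star$ of $f$ over $\mathcal A$. For each $y\in\mathcal X$, set
> $$b=x^\star\wedge y,\qquad\rho=\mathrm{sc}(b,y),\qquad\sigma=\mathrm{sc}(b,x^\star),$$
> and assign to $y$ a pair $(p,q)$ by the first rule that applies.
>
> 1. **Near.** If $\rho<\epsilon$ and $\sigma<\epsilon$, let $p=q=b^\epsilon$.
> 2. **Forward.** If $\Pi(\rho,\ell,b^\ell)$ catches $y$ for some dyadic $\ell\in[\eta,\rho/8]$ with $\ell>\sigma$, take the largest such $\ell$ and put $v=b^\ell$. Let $q$ be the guess that catches $y$, and let $p$ be its ancestor at depth $|v|+\ell$.
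> 3. **Backward.** Otherwise put $\ell=\sigma$ and $v=b^\ell$. Let $p$ and $q$ be the ancestors of $x^\star$ at depths $|v|+2\ell$ and $|v|+\ell$, respectively.
>
> Draw $y\sim\alpha$, and play each member of its pair with probability $1/2$.

The algorithm is well defined. If $y$ is not near and the range of $\ell$ in rule 2 is nonempty, then $\rho>\sigma$. Hence $\rho\ge\epsilon$ and the lists exist. If $y$ is not near and $\sigma<\eta$, then $\rho\ge\epsilon$ and $\ell=\eta$ qualifies in rule 2. So $\sigma\ge\eta$ in rule 3, and all pairs lie in $\mathcal A$. In rules 2 and 3, we have $p\ne q$, and the points $x^\star,p,q,y$ occur in this order along $[x^\star,y]$.

**Theorem 6.** *For every finitely supported prior, the algorithm has expected regret $O(\Psi\log^{5/2}T)$ with respect to $\mathcal X$.*

Together with the reductions above, this proves the upper bound of Theorem 1.

*Proof.* In a given round, call $y$ *weighted* if it is forward, or if it is backward with $\ell\le\rho/8$. A weighted point has *label* $\tau=(\rho,\ell,v,|y|)$ and *weight* $w_\tau=(\rho/\ell)^2$. A *cell* consists of all weighted points that share a rule, a label and a pair.

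The cells change from round to round. The first lemma shows that they come from a fixed family of small total weight.

**Lemma 7.** *There are sets $E_\tau\subseteq\mathcal X$, independent of the prior and of the round, with the following properties.*

*(i) A cell with label $\tau$ and pair $(p,q)$ equals $E_\tau\cap\mathcal K_q$ if it is forward, and $E_\tau\setminus\mathcal K_q$ if it is backward.*

*(ii) Every $y\in\mathcal X$ satisfies $\sum_{\tau:\,y\in E_\tau}w_\tau\le1024L^2\Gamma$.*

Put $\theta=\eta^3/(L^2T)$, and call a cell $G$ *heavy* if $\alpha(G)\ge\theta$. Let $\pi$ be the conditional law of $X_t$, and let $\|g\|_\pi^2=\sum_x\pi(x)g(x)^2$. Writing $w_G$ for the weight of a cell, define two measures of information:
$$V_t=\sum_{y\in\mathcal X}\alpha(y)\|g_y\|_\pi^2,\qquad W_t=\sum_{G\text{ heavy}}w_G\,\alpha(G)\|g_G\|_\pi^2 .$$
The first is the one used by Bubeck et al. (2015). Together they control the regret of each round.

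**Lemma 8.** *In every round,*
$$\mathbb E_t[F_t(X_t)-F_t(Y)]\le4\epsilon+\frac1T+72\sqrt{LV_t}+16L\sqrt{W_t}.$$

It remains to bound the total information.

**Lemma 9.** *We have $\mathbb E\sum_tV_t=O(\sqrt\Gamma L^2)$ and $\mathbb E\sum_tW_t=O(\Gamma L^3)$.*

Sum Lemma 8 over the rounds, and apply the Cauchy–Schwarz inequality and Lemma 9. The regret is at most
$$4\epsilon T+1+O\big(\sqrt{\Gamma T}\,L^{5/2}\big)=O(\Psi\log^{5/2}T).\qquad∎$$

### 4.1 Remaining Proofs

*Proof of Lemma 5.* One end $u$ of the chosen diameter satisfies $u\wedge x=o$. Then $v\in[u,x]$ and $d(u,x)\ge1/2$. Convexity gives
$$f(v)\le f(x)+\frac{d(v,x)}{d(u,x)}\big(f(u)-f(x)\big),$$
which proves (i).

For (ii), fix a depth $D$. For each point of $\mathcal X$ at that depth, choose one descendant at distance $\epsilon$. These descendants are $2\epsilon$-separated, so they form a finite set $S$.

Let $c$ be an ancestor of some points of $S$, at distance $r\ge\epsilon$ from them. Consider the game with targets $S\cap\mathcal K_c$ and step $\ell=r/(16\sqrt\Gamma)$. By (6), some list at $c$ catches every target. It has at most $64\Gamma$ useful guesses, each at distance at least $r/(8\sqrt\Gamma)$ from $c$. So the targets have at most $64\Gamma$ ancestors at that distance below $c$.

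Start at the root and repeat this step. Each step multiplies the number of ancestors by at most $64\Gamma$, and the remaining distance by $1-1/(8\sqrt\Gamma)$. After $O(\sqrt\Gamma L)$ steps the remaining distance is below $\epsilon$, and distinct points of $S$ have distinct ancestors. Hence $\log|S|=O(\sqrt\Gamma L^2)$. There are at most $1/\eta$ depths. ∎

*Proof of Lemma 7.* Consider tuples $\tau=(\rho,\ell,v,D)$ in which $\rho\ge\epsilon$ and $\ell\in[\eta,\rho/8]$ are dyadic, $v\in\mathcal X$, and $|v|$ is a multiple of $\ell$. Let $E_\tau$ consist of the points $y\in\mathcal X\cap\mathcal K_v$ such that

- $|y|=D$ and $\mathrm{sc}(v,y)=\rho$;
- for every dyadic $\ell'\in(\ell,\rho/8]$, the list $\Pi(\rho,\ell',v^{\ell'})$ does not catch $y$.

By (S2) and the choice of $\ell$ in the algorithm, every weighted point with label $\tau$ lies in $E_\tau$. A forward point lies in $\mathcal K_q$. A backward point does not, because $q\preceq x^\star$ and $|b|<|q|$. This proves one inclusion in each case of (i).

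For the other inclusion, take a forward cell containing $y_0$, and let $y\in E_\tau\cap\mathcal K_q$. Both points descend from $q$, which is strictly deeper than $x^\star\wedge y_0$. So they have the same $b$. They also have the same depth, and hence the same $\rho$ and $\sigma$. The guess $q$ catches $y$ at step $\ell$, and no list with a larger step does. Thus $y$ belongs to the cell.

Next take a nonempty backward cell, and let $y\in E_\tau\setminus\mathcal K_q$. Then $b=x^\star\wedge y$ lies in $[v,q]\setminus\{q\}$, so $b^\ell=v$. Since the cell is nonempty, (S2) gives $\mathrm{sc}(v,x^\star)=\ell$. Applying (S2) again gives $\mathrm{sc}(b,x^\star)=\ell$ and $\mathrm{sc}(b,y)=\rho\ge\epsilon$. So rule 1 does not apply to $y$. Rule 2 does not apply either, by the definition of $E_\tau$. Thus $y$ belongs to the cell.

For (ii), fix $y$, $\rho$ and $\ell$. We count the points $v$ for which $y\in E_{(\rho,\ell,v,|y|)}$. By (S1), there are at most two possibilities for $v^\rho$.

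If $\ell=\rho/8$, this leaves at most $16$ choices of $v$, each of weight $64$. If $\ell<\rho/8$, then $v^{2\ell}$ is a checkpoint at which the target above $y$ is missed, in the game with center $v^\rho$, radius $2\rho$ and step $2\ell$. By (6), each such game has at most $\Gamma(\ell/\rho)^2$ of these checkpoints. Each checkpoint accounts for two choices of $v$, so the total weight is at most $4\Gamma$. Summing over at most $L^2$ pairs $(\rho,\ell)$ proves (ii). ∎

*Proof of Lemma 8.* For a point $y$ with pair $(p,q)$, put $\Delta_y=f(q)-f_y(y)$. We always have $f(p)\le f(q)$. Indeed, either $p=q$, or $p\in[x^\star,q]$ and $f(x^\star)\le f(q)$. Therefore
$$\mathbb E_t[F_t(X_t)-F_t(Y)]\le\sum_y\alpha(y)\Delta_y .$$

If $y$ is near, then (S1) and Lemma 5(i) give $\Delta_y\le g_y(q)+4\epsilon$. Otherwise, put $\lambda_y=d(q,y)/d(p,q)$. Convexity gives $f_y(y)\ge f_y(q)+\lambda_y(f_y(q)-f_y(p))$. Using $f(p)\le f(q)$, we obtain
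$$\Delta_y\le g_y(q)+\lambda_y\big(g_y(q)-g_y(p)\big). \tag{7}$$
This inequality takes the place of the local-to-global lemma. It is linear in $g_y$, so it can be averaged over a cell by means of $\sum_{y\in G}\alpha(y)g_y=\alpha(G)g_G$.

We need one more estimate. Suppose that all points of the disjoint sets $G_i$ have the same pair $(p,q)$, and let $a=\sum_i\alpha(G_i)$. The sampling rule gives $\|g\|_\pi^2\ge\frac a4(|g(p)|+|g(q)|)^2$ for every function $g$. By Cauchy–Schwarz,
$$\sum_i\alpha(G_i)\big(|g_{G_i}(p)|+|g_{G_i}(q)|\big)\le2\Big(\sum_i\alpha(G_i)\|g_{G_i}\|_\pi^2\Big)^{1/2}. \tag{8}$$

*Cells that are not heavy.* Given the rule and $(\rho,\ell)$, fact (S1) applied to $x^\star$ leaves at most two choices of $v$. A list has at most $\eta^{-2}/4$ members, and there are at most $1/\eta$ depths. Hence there are at most $L^2\eta^{-3}$ cells. Since $\Delta_y\le1$, the cells that are not heavy contribute at most $1/T$. We discard their points.

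*Terms with bounded coefficients.* A backward point that is not weighted has $\rho\le4\ell$. It satisfies $d(q,y)\le\ell+4\rho$, so $\lambda_y\le17$. A weighted backward point satisfies
$$d(q,y)=d(v,y)+\ell-2d(v,b),\qquad 0\le d(v,b)<\ell .$$
Thus $\lambda_y$ is within $1$ of $\lambda_G=d(v,y)/\ell$, which is constant on its cell $G$. For these points, set aside the term $\lambda_G(g_y(q)-g_y(p))$ in (7).

What remains, for any near or backward point, is at most $4\epsilon+18(|g_y(p)|+|g_y(q)|)$. By (S1), these points have at most $2+2L\le4L$ distinct pairs. Apply (8) to the singletons with each pair, and then Cauchy–Schwarz over the pairs. The total is at most $4\epsilon+72\sqrt{LV_t}$.

*Terms with large coefficients.* We are left with the forward points and the terms set aside. On a forward cell, $\lambda_y$ is constant. Since $d(p,q)\ge d(v,q)/2$ and $d(p,y)<4\rho$, we have $1+\lambda_y\le8\rho/d(v,q)$. On a backward cell, $\lambda_G\le4\rho/\ell$. So a heavy cell $G$ contributes at most
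$$\Lambda\,\alpha(G)\big(|g_G(p)|+|g_G(q)|\big),\qquad
\Lambda=\begin{cases}8\rho/d(v,q)&\text{if forward},\\4\rho/\ell&\text{if backward}.\end{cases}$$

Group together the cells that differ only in their depth. Within a group, the pair, the coefficient $\Lambda$ and the weight $w$ are constant. For a forward group, $\Lambda^2/w$ is $16$ times the price of $q$. For a backward group it equals $16$. Each rule has at most $2L^2$ triples $(\rho,\ell,v)$, so the budget (1) gives
$$\sum_{\text{groups}}\Lambda^2/w\le64L^2 .$$
Apply (8) within each group, and then Cauchy–Schwarz over the groups. The total is at most $2\sqrt{64L^2W_t}=16L\sqrt{W_t}$. ∎

*Proof of Lemma 9.* We use three inequalities, proved in Appendix B. For fixed sets $G\subseteq E\subseteq\mathcal X$,
$$\mathbb E\sum_tV_t\le\tfrac12\log|\mathcal X|, \tag{9}$$
$$\mathbb E\sum_t\mathbf 1\{\alpha(G)\ge\theta\}\,\alpha(G)\|g_G\|_\pi^2\le\tfrac12\,\mathbb P(Y\in G)\log\tfrac1\theta, \tag{10}$$
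$$\mathbb E\sum_t\alpha(G)\|f_G-f_E\|_\pi^2\le\tfrac12\,\mathbb P(Y\in E\setminus G). \tag{11}$$
The first claim follows from (9) and Lemma 5(ii).

For the second, fix a label $\tau=(\rho,\ell,v,D)$ and write $E=E_\tau$. The possible forward cells $E\cap\mathcal K_q$, with $q\in\Pi(\rho,\ell,v)$, are disjoint. By (10), their total contribution to $\mathbb E\sum_tW_t$ is at most $\frac12w_\tau\mathbb P(Y\in E)\log(1/\theta)$.

Each round has at most one backward cell $G=E\setminus\mathcal K_q$ with label $\tau$. If it is heavy, then $\alpha(E)\ge\theta$, and
$$\alpha(G)\|g_G\|_\pi^2\le2\alpha(E)\|g_E\|_\pi^2+2\alpha(G)\|f_G-f_E\|_\pi^2 .$$
By (10), the first terms have expected sum at most $\mathbb P(Y\in E)\log(1/\theta)$. For the second terms, apply (11) separately to every possible $q$. These points all have the same depth, so the sets $\mathcal K_q$ are disjoint. The expected sum is thus at most
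$$\sum_q\mathbb P(Y\in E\cap\mathcal K_q)\le\mathbb P(Y\in E).$$

Summing over the labels and using Lemma 7(ii), we get
$$\mathbb E\sum_tW_t\le\Big(1+\tfrac32\log\tfrac1\theta\Big)\sum_\tau w_\tau\,\mathbb P(Y\in E_\tau)=O(\Gamma L^3).\qquad∎$$

## 5 Discussion and Open Problems

The $\widetilde O(\sqrt T)$ guarantee of Bubeck et al. (2015) extends to exactly those trees for which $\Psi_T=\widetilde O(\sqrt T)$. Bounded degree does not give a uniform guarantee of this kind, as the comb shows. Hausdorff dimension one is neither necessary nor sufficient.

Our two bounds differ by a factor $O(\log^3T)$, and on the interval itself our upper bound has more logarithms than the original one. It would be interesting to characterize $R_T(\mathcal K)$ up to a constant. We expect that this requires adding the contributions of different scales, where (2) takes their maximum.

The upper bound is also non-constructive, since it relies on minimax duality and on optimal lists. Can the same regret be achieved in time polynomial in $T$ and the number of edges? Finally, our argument uses the fact that two segments with a common starting point coincide until they separate. We do not know what should replace the guessing game on a product of two trees, where this fails.

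## A Proof of Lemma 3

The function $\sqrt\varphi$, extended by zero, is absolutely continuous on $\mathbb R$. Its derivative has squared $L_2$ norm $4\pi^2$. Hence the Hellinger affinity between $\varphi$ and its shift by $a$ satisfies
$$\int\sqrt{\varphi(u)\varphi(u-a)}\,du\ \ge\ 1-2\pi^2a^2 .$$

Put $\gamma=10^{-5}$ and define a hybrid law $\widetilde P$. It uses $m$ as long as the running sum in $A$, including the current round, is at most $\gamma$. It uses $m'$ afterward.

Condition on the player's internal randomness. Along every history, the squared shifts between $\widetilde P$ and $P'$ sum to at most $\gamma$. Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the affinity of the two transcript laws is at least $1-2\pi^2\gamma$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, so
$$\mathrm{TV}(\widetilde P,P')\le2\pi\sqrt\gamma .$$

The laws $P$ and $\widetilde P$ can be coupled to agree unless $A>\gamma$. Thus
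$$\mathrm{TV}(P,\widetilde P)\le\widetilde P(A>\gamma)\le\mathbb E_{P'}[A]/\gamma+2\pi\sqrt\gamma .$$
Adding the two bounds proves the lemma, since $4\pi\sqrt\gamma<1/20$. ∎

## B Information Gained About a Single Event

We prove (9)–(11) by localizing the argument of Russo and Van Roy (2016). Restore the index $t$ on $\alpha$. For fixed $G\subseteq E$, let
$$U_t=\log\frac{\alpha_t(E)}{\alpha_t(G)}\ge0,$$
which is almost surely finite on the event $Y\in G$.

Given the history, $X_t$ is independent of the losses. By Bayes' rule, $U_t-U_{t+1}$ is the log-likelihood ratio of the observed bit under $Y\in G$ and under $Y\in E$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. Pinsker's inequality gives
$$\mathbb E_t\big[\mathbf 1\{Y\in G\}(U_t-U_{t+1})\big]=\alpha_t(G)\sum_x\pi(x)\,\mathrm{kl}\big(f_G(x),f_E(x)\big)\ge2\alpha_t(G)\|f_G-f_E\|_\pi^2 .$$

Let $t_0$ be a random round such that the event $\{t_0\le t\}$ is determined before round $t$. Summing over $t\ge t_0$ and using $U_{T+1}\ge0$, we obtain
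$$\mathbb E\sum_{t=t_0}^T\alpha_t(G)\|f_G-f_E\|_\pi^2\le\tfrac12\,\mathbb E\big[\mathbf 1\{Y\in G,\ t_0\le T\}\,U_{t_0}\big].$$

For (9), take $E=\mathcal X$ and $t_0=1$, and sum over all singletons $G$. The right-hand sides add up to half the entropy of $Y$.

For (10), take $E=\mathcal X$ and let $t_0$ be the first round with $\alpha_t(G)\ge\theta$. Then $U_{t_0}\le\log(1/\theta)$.

For (11), take $t_0=1$ and use $a\log(a'/a)\le a'-a$, with $a=\mathbb P(Y\in G)$ and $a'=\mathbb P(Y\in E)$. ∎
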